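# On the Dating Problem with an Unknown Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dating Problem, a man learns each woman's quality from random unit intervals, and he may propose only when they prove that it exceeds $Q$. We ask what he loses when the women have been pre-screened by a rule he does not know. Suppose he would need $T$ dates in expectation if he knew the distribution of qualities. We show that the loss is governed, pool by pool, by an explicit integral $S$ over the women below $Q$. For each small $\eta>0$, a single strategy takes at most $(1+O(\eta))ST+O_\eta(T)$ expected dates on every pool. A matching minimax lower bound holds even if he is told the distribution below $Q$ to within a factor $1-\eta$.

For fixed $Q$ and $T\to\infty$, the best guarantee is therefore $(1+o(1))\,T\ln\ln T$ over densities bounded by a constant $B\ge 1/Q$, and $(1+o(1))\,\frac{T\ln T}{2\pi}$ over all distributions. The main tool is a sliding rejection bar. Subject to prescribed chances of certifying finitely many qualities, it minimizes the expected number of dates for every unqualified woman simultaneously.

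## Introduction

In the Dating Problem of Standley and Roytman [8], each woman has a hidden quality $q\in[0,1]$. Every date with her shows the man a unit interval containing $q$, placed uniformly at random. Fix $Q\in(0,1)$. A woman is *certified* once one of her intervals lies above $Q$, and the man then proposes. He wants to minimize the expectation of $X$, the number of dates this takes. We call a woman *qualified* if $q>Q$, since nobody else can be certified.

Standley and Roytman take $q$ to be uniform, and they name pre-screening as something their model leaves out. Pre-screening changes the distribution of $q$, and the man is seldom told how. How many dates does this ignorance cost him?

Let the qualities be drawn independently from a *pool* $\mu$, which is any distribution on $[0,1]$ with $\mu(Q,1]>0$. Let $T_\mu$ be the infimum of $E_\mu[X]$ over all strategies, including those designed for $\mu$. Then $\frac1{1-Q}\le T_\mu<\infty$. In this benchmark and in our lower bounds, the man may randomize and may return to women he has left. Our own strategy does neither.

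The answer depends on the unqualified part of the pool, $\nu=\mu|_{[0,Q]}$. For $z>Q$ and $t\ge\frac1{1-Q}$, put

$$c_\nu(z)=\int\frac{d\nu(q)}{z-q},\qquad p_z(q)=\frac{1}{(z-q)\,c_\nu(z)},\qquad S_\nu(t)=\int\ \max_{Q+1/t\le z\le 1}p_z(q)\ d\nu(q).$$

Rescaling $\nu$ does not change $S_\nu$, and we set $S_\nu=1$ if $\nu=0$. Each $p_z$ is a probability density with respect to $\nu$. Thus $S_\nu$ is the integral that Shtarkov [7] introduced for universal coding, applied to this family.

Theorems 1 and 2 show that ignorance multiplies the expected number of dates by $S_\nu(T_\mu)$, in a local minimax sense, up to a factor $1+O(\eta)$ and an additive $O_\eta(1)$. Theorem 3 derives the two worst cases in the abstract and characterizes when a constant factor is possible.

The closest earlier result is that of Luby, Sinclair and Zuckerman [5]. Restarting a Las Vegas algorithm without knowing its running-time distribution costs a logarithmic factor in the worst case, though their constants do not match. Scaman [6] gives finer upper bounds that depend on the distribution. For finding a heavy coin among infinitely many coins of two kinds, Chandrasekaran and Karp [1] give an optimal strategy with known parameters, and Jamieson, Haas and Recht [3] come within logarithmic factors without them. For Bernoulli arms from an unknown reservoir, Gong and Sellke [2] find the fixed-budget error exponent, and the fixed-confidence cost up to a logarithmic factor. These works do not treat interval observations, and they do not give matching leading constants for the cost of ignorance pool by pool.

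## Strategy

The left end of a date's interval, taken modulo 1, is uniform on $[0,1]$ and independent of $q$. Call it the *cut*. A date amounts to drawing a cut and learning on which side of it $q$ lies. The man therefore knows that $q\in[l,u]$, where initially $l=0$ and $u=1$. Certification means $l>Q$. We ignore events of probability zero, such as a cut equal to $q$.

The rule of [8] uses a *fixed bar* $z\in(Q,1]$, which is their $Q'$. It keeps dating a woman until $l>Q$ or $u<z$. No fixed bar suits every pool. If the qualified women all sit at $Q+\delta<z$, the bar $z$ certifies only a fraction $\delta/(z-Q)$ of them. A needlessly low bar wastes dates on women just below $Q$. We instead lower the bar as a woman's lower bound rises.

**The sliding bar.** Take a finite set $G\subset(Q,1]$ and weights $h(z)>0$ for $z\in G$. Let

$$H=\max_{z\in G}h(z),\qquad N(l)=\max_{z\in G}\frac{h(z)}{z-l}\quad(0\le l\le Q).$$

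For $l>0$, let $Z(l)$ be the smallest $z$ attaining $N(l)$, and let $Z(0)=H/N(0)$. The man dates a woman until $l>Q$, when he proposes, or $u<Z(l)$, when he rejects her.

The right weight $h(z)$ turns out to be the number of women per date that the fixed bar $z$ gets through. The man can measure this without ever meeting a qualified woman.

**The full strategy.** Fix $0<\eta\le\frac1{100}$, and put

$$\delta_j=\frac{1-Q}{(1+\eta)^{j}},\qquad z_j=Q+\delta_j,\qquad m_{jk}=\frac{36}{\eta^{4}\sqrt{\delta_j\delta_k}},\qquad A=\frac{216}{\eta^{6}},\qquad L_k=\frac{A}{\delta_k}.$$

To *run a rule for $m$ dates* is to apply it to one new woman after another until at least $m$ dates have been used, finishing with the last woman. Phase $k=0,1,2,\dots$ has two stages.

1. *Survey.* For each $j\le k$, run the fixed bar $z_j$ for $m_{jk}$ dates. Let $h(z_j)$ be the number of women seen in that run, divided by $m_{jk}$.
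2. *Search.* Run the sliding bar for $L_k$ dates, with $G=\{z_0,\dots,z_k\}$ and these weights.

The man proposes at the first certification in either stage. The strategy uses only $Q$ and $\eta$.

## Analysis

The fixed bar $z$ finishes with a woman at her first cut in the interval $(\min(q,Q),\max(q,z))$. Write $d(q,z)$ for the length of this interval. The expected number of dates per woman is

$$c_\mu(z)=\int\frac{d\mu(q)}{d(q,z)}.$$

This extends the definition of $c_\nu$, and $c_\mu\ge c_\nu$. We begin with a zero-error form of the usual change-of-measure bound of sequential analysis.

**Lemma 1:** Fix a strategy and one of the women. Given that her quality is $q$, let $n(q)$ be her expected number of dates and $s(q)$ her chance of being certified. For all $q\in[0,1]$ and $z\in(Q,1]$,

$$s(z)=(z-Q)\,n(z),\qquad s(z)\le d(q,z)\,n(q).\tag{1}$$

Consequently, for every $\delta\ge0$,

$$\frac1{T_\mu}\le\delta+\int_{z>Q+\delta}\frac{d\mu(z)}{c_\mu(z)}.\tag{2}$$

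**Proof:** Each date with a woman of quality $z$ certifies her with conditional probability $z-Q$. This gives the equality.

Now play two games that differ only in whether her quality is $q$ or $z$. They agree until one of her cuts lands in $(\min(q,Q),\max(q,z))$, and she cannot be certified without such a cut. In the game with quality $q$, the expected number of these cuts is $d(q,z)n(q)$. This proves (1).

For (2), take a strategy with $E[X]<\infty$. Let $D_i=\int n_i\,d\mu$ be the expected number of dates with woman $i$. Dividing the inequality in (1) by $d(q,z)$ and integrating over $q$ gives $s_i(z)\le D_i/c_\mu(z)$. For $z\le Q+\delta$ we use $s_i(z)\le\delta n_i(z)$ instead. Hence

$$1=\sum_i\int s_i\,d\mu\le\Big(\delta+\int_{z>Q+\delta}\frac{d\mu(z)}{c_\mu(z)}\Big)\sum_iD_i,$$

and $\sum_iD_i=E[X]$. ∎

**Lemma 2:** The sliding bar has the following properties.

| Quality | Expected dates | Chance of certification |
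|---|---|---|
| $q\le Q$ | $n(q)=N(q)/H$ | $s(q)=0$ |
| $q>Q$ | $n(q)\le N(Q)/H$ | $s(q)\ge h(z)/H$ for all $z\in G$ with $z\le q$ |

It finishes with a woman no later than her first cut in $(Q,\min G)$.

**Proof:** For $z<z'$, the ratio $(z'-l)/(z-l)$ is strictly increasing in $l$. So the maximizers defining $N(l)$ can only move down as $l$ grows. A maximizer at $l=0$ satisfies $z=h(z)/N(0)\le Z(0)$, and $Z(0)\le1$ because $N(0)\ge H$. Thus $Z$ is a nonincreasing step function with values in $[\min G,1]$. Differentiating $\ln N$ on each step gives

$$N(l)=N(0)\exp\int_0^l\frac{dy}{Z(y)-y}.\tag{3}$$

A cut in $(Q,\min G)$ either certifies the woman or puts $u$ below the bar. This proves the last claim.

Since the bar never rises, an upper bound that has passed it once will always pass it. So while the dates continue, only $l$ matters. Fix $q$, and let $b=\min(q,Q)$ and $w(l)=\max(Z(l),q)-l$.

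Cuts outside $(l,l+w(l))$ change neither $l$ nor the decision. The first cut inside arrives after $1/w(l)$ dates in expectation and is uniform there. If it is below $b$, it becomes the new $l$. Otherwise it leads to rejection or certification. The expected number $v(l)$ of remaining dates is bounded, by the last claim, and satisfies

$$w(l)v(l)=1+\int_l^b v(y)\,dy.$$

The right side, call it $F(l)$, obeys $F'=-F/w$ almost everywhere and $F(b)=1$. Therefore

$$n(q)=v(0)=\frac1{\max(Z(0),q)}\exp\int_0^b\frac{dl}{w(l)}.\tag{4}$$

We have $w(l)\ge Z(l)-l$, with equality when $q\le Q$. Since $Z(0)N(0)=H$, equations (3) and (4) give both claims about $n(q)$.

If $q\ge Z(0)$, the woman is never rejected and $s(q)=1$. If $Q<q<Z(0)$, choose $a\in[0,Q]$ with $Z>q$ on $(0,a)$ and $Z\le q$ on $(a,Q)$. Then (4) gives $n(q)=\frac{N(a)}{H}\cdot\frac{q-a}{q-Q}$. For $z\in G$ with $z\le q$,

$$s(q)=(q-Q)n(q)=\frac{(q-a)N(a)}H\ge\frac{q-a}{z-a}\cdot\frac{h(z)}H\ge\frac{h(z)}H.\qquad∎$$

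**Corollary:** Suppose $H\le1$. Among all rules that certify each quality $z\in G$ with probability at least $h(z)$, a single rule minimizes $n(q)$ for every $q\le Q$ at once. It uses the sliding bar with probability $H$ and otherwise skips the woman.

**Proof:** By (1), every such rule has $n(q)\ge N(q)$. By Lemma 2, the stated rule meets the requirements and has $n(q)=N(q)$. ∎

This resembles the Wald–Wolfowitz theorem [9], in which one test minimizes the expected sample size under two simple hypotheses. Here one rule does so for a whole interval of qualities. With $h=1/c_\nu$, the integral of $N$ against $\nu$ is the Shtarkov integral over the bars in $G$, which is why $S_\nu$ appears.

**Lemma 3:** If $\nu\neq0$ and $t'\ge t\ge\frac1{1-Q}$, then

$$S_\nu(t')-S_\nu(t)\le\ln\frac{c_\nu(Q+1/t')}{c_\nu(Q+1/t)}\le\ln\frac{t'}t.$$

In particular, since $S_\nu(\frac1{1-Q})=1$,

$$S_\nu(t)\le1+\ln\frac{c_\nu(Q+1/t)}{c_\nu(1)}\le 1+\ln t.\tag{5}$$

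**Proof:** Let $a=Q+1/t'$ and $b=Q+1/t$, and take $z\in[a,b]$. We have $\frac1{z-q}=\frac1{b-q}+\int_z^b\frac{dy}{(y-q)^2}$, and $c_\nu$ is decreasing. Hence

$$p_z(q)\le p_b(q)+\int_a^b\frac{dy}{(y-q)^2c_\nu(y)}.$$

The last term integrates against $\nu$ to $\int_a^b(-c_\nu'/c_\nu)\,dy=\ln(c_\nu(a)/c_\nu(b))$. Finally, $(z-Q)c_\nu(z)$ is nondecreasing, which gives the second inequality. ∎

To analyze the full strategy, imagine that the schedule goes on with new women after each certification. The phases are then independent. Call phase $k$ *accurate* if $|h(z_j)c_\mu(z_j)-1|\le\eta$ for all $j\le k$.

**Lemma 4:** Phase $k$ is accurate with probability at least $1-\eta$. Its survey has expected length at most $\eta L_k$. Given the survey, its search has expected length at most $2L_k$.

**Proof:** Suppose a rule always finishes with a woman when a cut lands in $(Q,Q+\delta)$. Running it for $m$ dates then takes at most $m+\Gamma$ dates, where $\Gamma$ is geometric with $E[\Gamma]=1/\delta$ and $E[\Gamma^2]\le2/\delta^2$. Also $\sum_{j\le k}\sqrt{\delta_k/\delta_j}\le3/\eta$. So the search takes at most $L_k+1/\delta_k\le2L_k$ dates in expectation, and the survey takes at most $2\sum_jm_{jk}\le\eta L_k$.

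Fix $j$ and write $m=m_{jk}$, $\delta=\delta_j$ and $c=c_\mu(z_j)$. Say this run sees $W$ women in $Y$ dates. The dates per woman have mean $c$ and second moment at most $\int 2\,d(q,z_j)^{-2}d\mu\le2c/\delta$. Wald's two identities give

$$E[(Y-cW)^2]\le\frac{2c}\delta E[W]=\frac2\delta E[Y]\le\frac2\delta\Big(m+\frac1\delta\Big).$$

Since $0\le Y-m\le\Gamma$ and $m\delta\ge1$, it follows that $E[(cW-m)^2]\le12m/\delta$. By Chebyshev's inequality,

$$\Pr\big[\,|cW/m-1|>\eta\,\big]\le\frac{12}{\eta^2m\delta}=\frac{\eta^2}3\sqrt{\frac{\delta_k}{\delta_j}}.$$

These probabilities sum to at most $\eta$. ∎

**Theorem 1:** On every pool $\mu$, with unqualified part $\nu$, the strategy with parameter $\eta$ satisfies

$$E_\mu[X]\le(1+15\eta)\,T_\mu\,S_\nu(T_\mu)+1000\,\eta^{-8}\,T_\mu.$$

**Proof:** Write $T=T_\mu$ and $S=S_\nu(T)$. Call phase $k$ *late* if $\delta_k\le\eta/T$. Consider one woman in the search of an accurate late phase. Let $D=\int n\,d\mu$ be her expected number of dates, and let $P=\int s\,d\mu$ be her chance of certification.

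For $q>z_k$, let $z$ be the largest point of $G$ with $z\le q$. Then $q-Q\le(1+\eta)(z-Q)$, so $c_\mu(z)\le(1+\eta)c_\mu(q)$. Lemma 2 and (2) give

$$HP\ge\frac{1-\eta}{1+\eta}\int_{q>z_k}\frac{d\mu(q)}{c_\mu(q)}\ge\frac{(1-\eta)^2}{(1+\eta)T}.$$

We split $D$ according to her quality.

- The range $q\le Q$ contributes $\frac1H\int N\,d\nu\le\frac{1+\eta}HS_\nu(1/\delta_k)$, because $c_\mu\ge c_\nu$.
- The range $Q<q\le z_k$ contributes at most $\mu(Q,z_k]\,N(Q)/H\le\frac{1+\eta}H$, because $(z-Q)c_\mu(z)\ge\mu(Q,z_k]$ for $z\in G$.
- The range $q>z_k$ contributes at most $P/\delta_k$, by (1).

Lemma 3 and $\ln y\le y-1$ give $S_\nu(1/\delta_k)+1\le S+1/(T\delta_k)$. Together these bounds yield

$$D\le R_kP,\qquad\text{where }R_k=(1+5\eta)TS+\frac3{\delta_k}.\tag{6}$$

Let $K$ be the phase of the first certification. Let $X_r$ count the dates, up to that certification, that belong to phases $0,\dots,r$. It has finite mean. Put $\Lambda=\sum_{k\le r}L_k\Pr[K\ge k]$. Reaching phase $k\ge1$ requires at least $L_k/(1+\eta)$ dates in phase $k-1$, and $L_0\le AT$. Hence

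$$\Lambda\le AT+2E[X_r].$$

The event $K\ge k$ is independent of phase $k$. By Lemma 4, surveys therefore contribute at most $\eta\Lambda$ to $E[X_r]$, and searches in inaccurate phases contribute at most $2\eta\Lambda$. Searches in phases that are not late contribute at most $\sum_{\delta_k>\eta/T}2L_k\le3AT/\eta^2$.

The remaining dates go to women met in searches of accurate late phases, with no certification before them. Whether a woman is of this kind is decided before she is met. By (6), we may bound their expected dates by charging $R_k$ to each such woman who is certified in phase $k$. At most one woman is charged, and she belongs to phase $K$. So these dates contribute at most $(1+5\eta)TS+3\Lambda/A$.

Adding the four contributions and using $3/A\le\eta$,

$$E[X_r]\le(1+5\eta)TS+\frac{3AT}{\eta^2}+4\eta\,(AT+2E[X_r]).$$

Thus $(1-8\eta)E[X_r]\le(1+5\eta)TS+4AT/\eta^2$. Letting $r\to\infty$ and using $\eta\le\frac1{100}$ proves the theorem. ∎

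A lower bound cannot concern a single pool, since some strategy is tuned to that pool. It can concern pools whose unqualified parts are almost identical.

**Theorem 2:** Let $\nu$ be any probability distribution on $[0,Q]$, let $0<\eta\le\frac1{100}$, and let $\frac1{1-Q}\le t\le T$. Suppose the right side of (7) is positive. Then for every strategy there is a pool $\mu$ with $T_\mu\le T$ and $(1-\eta)\nu\le\mu|_{[0,Q]}\le\nu$ such that

$$E_\mu[X]\ge(1-4\eta)\,T\,S_\nu(t)-3\eta^{-2}\,T.\tag{7}$$

Above $Q$, this pool has a density bounded by $2t^2/(\eta T)$.

Taking $t=T$ matches Theorem 1. The strategy here may depend on $\nu$ and $T$.

**Proof:** Let $k$ be the largest index with $\delta_k\ge1/t$. Partition $[0,Q]$ into Borel sets $I_0,\dots,I_k$ so that, on $I_j$, the function $p_{z_j}$ is the largest of $p_{z_0},\dots,p_{z_k}$. Put $\sigma_j=\int_{I_j}p_{z_j}\,d\nu\le1$. For $z_{j+1}<z\le z_j$ we have $p_z\le(1+\eta)p_{z_j}$, so

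$$\sum_j\sigma_j\ge\frac{S_\nu(t)}{1+\eta}.$$

Discard each $j$ with $\sigma_j<2/(\eta T\delta_j)$. The discarded $\sigma_j$ sum to at most $3/\eta^2$, so some index remains. For each remaining $j$, put

$$\lambda_j=\frac{1+2\eta}{T\sigma_j},\qquad\kappa_j(q)=\frac{\lambda_j}{z_j-q}\,\mathbf 1[q\in I_j]\le\eta.$$

To draw from the pool $\mu_j$, first draw $q$ from $\nu$. Then, with probability $\kappa_j(q)$, *promote* the woman to a uniform point of $[z_{j+1},z_j]$. The promoted mass is

$$\alpha_j=\lambda_j\sigma_jc_\nu(z_j)=\frac{(1+2\eta)c_\nu(z_j)}T.$$

The unqualified part is $(1-\kappa_j)\nu$, as required. The density bound follows from $c_\nu(z_j)\le1/\delta_j\le t$.

The fixed bar $z_{j+1}$ certifies every promoted woman. It spends at most $c_\nu(z_{j+1})+\alpha_j/\delta_{j+1}$ expected dates per woman. Since $1/\delta_j\le\eta T/2$,

$$T_{\mu_j}\le\frac{1+\eta}{1+2\eta}\,T+\frac{(1+\eta)\eta}2\,T\le T.$$

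Now run the given strategy for $r$ dates with nobody promoted, so that nobody is certified. Let $r_j$ be the expected number of these dates spent on women in $I_j$. Then $\sum_jr_j\le r$. Call a woman of quality $q\in I_j$ *exposed* if one of her cuts in this run lands in $(q,z_j)$. Each of her dates does this with conditional probability $z_j-q$, so

$$E\Big[\sum_{i\text{ exposed}}\kappa_j(q_i)\Big]\le\lambda_jr_j.$$

Construct the game with pool $\mu_j$ from the same original qualities, cuts and random choices, adding independent promotions. If no exposed woman is promoted, the two games agree for $r$ dates, and $X>r$. We have $1-\kappa\ge e^{-\kappa/(1-\eta)}$ for $0\le\kappa\le\eta$. Jensen's inequality therefore gives

$$\Pr\nolimits_{\mu_j}[X>r]\ge E\prod_{i\text{ exposed}}(1-\kappa_j(q_i))\ge\exp\Big(-\frac{\lambda_jr_j}{1-\eta}\Big).$$

Let $\Phi=\sum_j1/\lambda_j$, summed over the remaining indices. Average over $j$ with weights $1/(\lambda_j\Phi)$, apply Jensen's inequality again, and sum over $r\ge0$:

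$$\max_jE_{\mu_j}[X]\ge\sum_{r\ge0}\exp\Big(-\frac r{(1-\eta)\Phi}\Big)\ge(1-\eta)\Phi\ge\frac{(1-\eta)T}{1+2\eta}\Big(\frac{S_\nu(t)}{1+\eta}-\frac3{\eta^2}\Big).$$

This implies (7). ∎

We next determine how large $S_\nu$ can be. The proof symmetrizes a positive kernel by geometric means, an idea related to Kingman's convexity theorem [4]. It then uses the test function familiar from Hilbert's inequality.

**Lemma 5:** As $t\to\infty$, uniformly in $\nu$,

$$S_\nu(t)\le\frac{\ln t}{2\pi}+O(\ln\ln t).$$

**Proof:** Assume $\nu\ne0$, and regard it as a measure in the variable $x=Q-q$. Let $Q+\delta(x)$ be the smallest $z$ attaining the maximum in the definition of $S_\nu(t)$. Put $d\omega(x)=d\nu(x)/c_\nu(Q+\delta(x))$. Then

$$S_\nu(t)=\int\frac{d\omega(x)}{x+\delta(x)},\qquad\frac1t\le x+\delta(x)\le1.$$

For $a,b>0$, define

$$\varphi(a)=\int e^{-xa}\,d\nu(x),\qquad M(a,b)=\int e^{-xa-\delta(x)b}\,d\omega(x).$$

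Since $\int_0^\infty e^{-\delta b}\varphi(b)\,db=c_\nu(Q+\delta)$, we have $\int_0^\infty M(a,b)\varphi(b)\,db=\varphi(a)$. So for every $f\ge0$ on $(0,\infty)$,

$$\begin{aligned}
\int f(a)^2\,da&=\frac12\iint\Big(M(a,b)\frac{\varphi(b)}{\varphi(a)}f(a)^2+M(b,a)\frac{\varphi(a)}{\varphi(b)}f(b)^2\Big)\,da\,db\\
&\ge\iint\sqrt{M(a,b)M(b,a)}\,f(a)f(b)\,da\,db\\
&\ge\int\Big(\int e^{-(x+\delta(x))a/2}f(a)\,da\Big)^2d\omega(x).
\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality in the form

$$\sqrt{M(a,b)M(b,a)}\ge\int e^{-(x+\delta(x))(a+b)/2}\,d\omega(x).$$

Take $0<\varepsilon<\frac12$. Let $f(a)=a^{-1/2}$ on $[2\varepsilon^2,2t/\varepsilon^2]$, and let $f=0$ elsewhere. For $\frac1{2t}\le y\le\frac12$,

$$\int e^{-ya}f(a)\,da\ge\frac1{\sqrt y}\int_{\varepsilon^2}^{1/\varepsilon^2}\frac{e^{-a}}{\sqrt a}\,da\ge\frac{\sqrt\pi-3\varepsilon}{\sqrt y}.$$

Therefore $\ln(t/\varepsilon^4)\ge2(\sqrt\pi-3\varepsilon)^2S_\nu(t)$. Set $\varepsilon=1/\ln t$. ∎

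For a class $\mathcal C$ of pools, the best possible guarantee is

$$V_{\mathcal C}(T)=\inf_{\text{strategies}}\ \sup\{E_\mu[X]:\mu\in\mathcal C,\ T_\mu\le T\}.$$

Suppose a screening rule passes at least a fraction $1/B$ of the uniform population. The pools that can result are exactly those with density at most $B$.

**Theorem 3:** Fix $Q$.

(a) If $B\ge1/Q$ is fixed and $\mathcal C$ consists of the pools with density at most $B$, then $V_{\mathcal C}(T)=(1+o(1))\,T\ln\ln T$ as $T\to\infty$.

(b) If $\mathcal C$ consists of all pools, then $V_{\mathcal C}(T)=(1+o(1))\,\frac{T\ln T}{2\pi}$ as $T\to\infty$.

(c) Let $\nu$ be a probability distribution on $[0,Q)$, and let $\mathcal C$ consist of the pools with $\frac12\nu\le\mu|_{[0,Q]}\le\nu$. Some strategy keeps $E_\mu[X]/T_\mu$ bounded on $\mathcal C$ if and only if $\int\frac{d\nu(q)}{Q-q}<\infty$.

**Proof:** In (a) and (b) we let $T\to\infty$ first and then $\eta\to0$. Write $x=Q-q$ and $x_0=\min(Q,1-Q)$.

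(a) If $\mu(Q,1]\ge\frac12$, a first date certifies with probability at least $1/(8B)$. Then $T_\mu\le8B$, and Theorem 1 with (5) bounds $E_\mu[X]$ by a constant. Otherwise $c_\nu(1)\ge\frac12$ and $c_\nu(Q+1/T)\le B\ln(1+T)$. By (5), $S_\nu(T_\mu)\le S_\nu(T)\le\ln\ln T+O(1)$. Theorem 1 gives the upper bound.

For the lower bound, let $\nu$ be uniform on $[0,Q]$. Choosing $z=Q+\eta x$ gives

$$S_\nu(t)\ge\int_{1/(\eta t)}^{x_0}\frac{dx}{(1+\eta)\,x\ln(1+Q/(\eta x))}=\frac{1+o(1)}{1+\eta}\ln\ln t.$$

Apply Theorem 2 with $t=T^{1/3}$. Its pools have density at most $1/Q$ below $Q$ and density $o(1)$ above $Q$. So they lie in $\mathcal C$ for large $T$.

(b) The upper bound follows from Theorem 1 and Lemma 5. For the lower bound, take $d\nu=x^{-1/2}dx$ on $(0,Q)$, ignoring the normalization. Then $c_\nu(Q+\delta)\le\int_0^\infty\frac{x^{-1/2}}{x+\delta}\,dx=\pi/\sqrt\delta$. Choosing $z=Q+x$ gives

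$$S_\nu(t)\ge\int_{1/t}^{x_0}\frac{\sqrt x}{2\pi x}\cdot\frac{dx}{\sqrt x}=\frac{\ln(x_0t)}{2\pi}.$$

Apply Theorem 2 with $t=T$.

(c) If the integral is finite, (5) bounds the Shtarkov integral uniformly over $\mathcal C$, and Theorem 1 applies. If it is infinite, then $p_z(q)\to0$ for every $q<Q$ as $z\downarrow Q$, while $\int p_z\,d\nu=1$. By dominated convergence, $\sup_{Q<z\le1}p_z$ cannot be integrable. Hence $S_\nu(T)\to\infty$, and Theorem 2 with $t=T$ rules out a bounded ratio. ∎

The integral in (c) is the expected time that the naïve strategy of [8], whose bar is $Q$ itself, spends on an unqualified woman. The divergence that ruins that strategy is thus the same one that makes ignorance cost more than a constant factor.

The hard pools hide their qualified women just above $Q$. This cannot happen if the screening never favors a worse woman over a better one.

**Lemma 6:** For every $Q$ and every pool with a nondecreasing density, the fixed bar $1$ has $E_\mu[X]\le2T_\mu$.

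**Proof:** Since $c_\mu$ is nonincreasing, (2) with $\delta=0$ gives $T_\mu\ge c_\mu(1)/\mu(Q,1]$. The bar $1$ certifies quality $q>Q$ with probability $\frac{q-Q}{1-Q}$. This averages at least $\frac12$ over the qualified women, because the density is nondecreasing. So $E_\mu[X]\le2c_\mu(1)/\mu(Q,1]$. ∎

## Data

The values in this section are analytic, not simulated. Let $x=Q-q$ have unnormalized density $x^{\theta-1}$ on $(0,Q)$. For $0<\theta<1$,

$$c_\nu(Q+\delta)\sim\frac{\pi\,\delta^{\theta-1}}{\sin\pi\theta}\quad(\delta\to0),\qquad\max_{\delta>0}\frac{\delta^{1-\theta}}{x+\delta}=\frac{\theta^\theta(1-\theta)^{1-\theta}}{x^{\theta}}.$$

The maximum is attained at $\delta=(1-\theta)x/\theta$. Values of $x$ or $\delta$ above a fixed constant contribute $O(1)$ to $S_\nu(t)$, and so do values $x=O(1/t)$. Integrating over the rest gives

$$S_\nu(t)\sim\theta^\theta(1-\theta)^{1-\theta}\,\frac{\sin\pi\theta}\pi\,\ln t.$$

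The last two rows of the table come from the proof of Theorem 3.

| $\theta$ | Growth of $S_\nu(t)$ |
|---|---|
| $0.1$ or $0.9$ | $0.071\ln t$ |
| $0.25$ or $0.75$ | $0.128\ln t$ |
| $0.4$ or $0.6$ | $0.154\ln t$ |
| $0.5$ | $0.159\ln t$ |
| $1$ (uniform) | $\ln\ln t$ |
| above $1$ | bounded |

With the limiting weights $h(Q+\delta)=\delta^{1-\theta}$ and a continuum of bars, the sliding bar has a simple form. The man keeps dating a woman as long as at least a fraction $1-\theta$ of $[l,u]$ lies above $Q$. For the worst case, $\theta=\frac12$, he keeps dating her as long as the midpoint of her interval is at least $Q$.

## Merits, Limitations, and Open Problems

Theorem 1 needs no smoothness, gap or tail assumption on the pool, and the strategy deals with one woman at a time. To leading order, the factor lost to ignorance depends on the qualified women only through $T_\mu$.

We have not optimized the additive term $1000\,\eta^{-8}T_\mu$, and it dominates at any realistic size. Our bounds have matching leading constants only when $S_\nu\to\infty$. When $S_\nu$ stays bounded, they determine the cost only up to a constant factor. Our benchmark must also certify by intervals, even if its knowledge of $\mu$ would make it certain sooner. This makes no difference when $\mu$ gives positive mass to every interval $(Q-\varepsilon,Q)$, as the hard pools in Theorem 3(a) and (b) do.

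Two questions remain. The first is the exact factor lost when $S_\nu$ is bounded. The second concerns intervals whose position is not uniform. Lemma 2 relies on the fact that a date only compares $q$ with an independent cut, and we do not know which other laws admit a rule that is best for all unqualified women at once.
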